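\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\per}{\operatorname{per}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ee}{\mathrm{e}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Comparable-pair tests of quasi-independence\\ under arbitrary truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under quasi-independence, a truncated sample is, given its two margins, a random permutation with restricted positions. We study statistics that sum a bounded skew-symmetric kernel over comparable pairs, with no assumption on the pattern of truncation or on the known sampling weights. We prove that a closed-form variance estimate concentrates around the permutation variance, and that the statistic is asymptotically normal whenever that variance is of larger order than $n^{26/9}$. When the variance has the usual order $n^3$, the studentized statistic satisfies a Berry--Esseen bound with the optimal rate $n^{-1/2}$. The proof rests on a new inequality, valid for every nonnegative matrix with positive permanent, which shows that cells of small probability are nearly independent on average. For random samples, we also show that comparable-pair tests come arbitrarily close to the local power envelope at every null distribution if and only if the observable region has no chordless cycle of length six or more. Right censoring is covered when truncation, failure and censoring times are jointly quasi-independent.

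\medskip
\noindent{\bf Keywords:} Conditional Kendall's tau; Permanent; Permutation test; Quasi-independence; Stable polynomial; Truncation.
\end{abstract}

\section{Introduction}

Data are truncated when a subject is sampled only if its response lies in a region that varies between subjects. The region is a half-line in a prevalent cohort and an interval in the quasar survey of Efron and Petrosian (1999). It is a subset of a higher-dimensional space when several event times are recorded (Martin and Betensky, 2005). Standard estimators for such data assume quasi-independence between the response and the truncation variable (Tsai, 1990).

Most tests of this assumption use comparable pairs, that is, pairs of subjects that would still be observed if their responses were exchanged. Examples are the conditional Kendall's tau of Tsai (1990) and the conditional product-moment correlation of Chen, Tsai and Chao (1996). Choi, Tsai and Paik (2017) identified skew-symmetry as the feature that centres all these statistics under left truncation. They asked how association measures can be adapted to truncation in general, and which members of their class are powerful.

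Given the two margins, the null distribution of any statistic is free of unknown parameters. Beyond one-sided truncation, however, it is hard to compute. Efron and Petrosian (1999) proposed a normal approximation for their tau statistic, found no convenient formula for its permutation variance, and turned to simulation. Diaconis, Graham and Holmes (2001) called for limit theorems for such restricted permutations. Two questions therefore arise for the class of Choi, Tsai and Paik. (1) Is its conditional null distribution approximately normal, with a variance that can be read from the data, whatever the truncation? (2) Is any power lost by looking only at comparable pairs?

We answer the first question affirmatively for bounded kernels whose permutation variance is of larger order than $n^{26/9}$; the nondegenerate order is $n^3$. The bounds hold for each fixed pair of margins, and their constants are absolute. No ordering, connectivity or smoothness of the observable region is needed, and the sampling weights may be arbitrary. In this generality the classical combinatorial central limit theorem for linear statistics is false. The main step is an asymptotic independence theorem for all weighted random permutations. For the second question we give a necessary and sufficient condition on the observable region. It holds for left, double and bivariate left truncation, and fails for trivariate left truncation.

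Section 2 fixes notation and reviews earlier work. Section 3 states the finite-sample results and gives examples. Section 4 treats efficiency, and Section 5 lists what remains open. All proofs are in the Appendix.

\section{Existing methods}

Let $X$ be a response and let $U$ collect the truncation variables and any covariates. Both take values in Euclidean spaces. A known measurable function $w(u,x)\ge0$ describes the sampling. For truncation it is the indicator of the observable region, and other choices describe biased sampling. Quasi-independence is the hypothesis
\[
H_0:\quad (U,X)\text{ has distribution } w(u,x)\,\mu(du)\,\nu(dx)\text{ for some $\sigma$-finite }\mu,\nu .
\]
We observe $n\ge2$ independent copies $(U_i,X_i)$. We write $I(\cdot)$ for an indicator and $\Phi$ for the standard normal distribution function.

\subsection{Conditional tests}

Condition on $U_i=u_i$ and on the responses $x_1,\dots,x_n$, listed in random order, so that $X_i=x_{\sigma(i)}$ for a permutation $\sigma$. Put $w_{iy}=w(u_i,x_y)$. Under $H_0$,
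\begin{equation}\label{law}
\PP(\sigma)=\frac{w(\sigma)}{\per(w)},\qquad w(\sigma)=\prod_{i=1}^n w_{i\sigma(i)},\qquad \per(w)=\sum_\sigma w(\sigma);
\end{equation}
see Efron and Petrosian (1999) and Tenzer, Mandel and Zuk (2022). Until Section 4, $(w_{iy})$ is any nonnegative matrix with $\per(w)>0$, and $E$ is expectation under \eqref{law}. A \emph{cell} is a pair $e=(i,y)$, and it is \emph{occupied} if $\sigma(i)=y$.

The usual way to simulate \eqref{law} is to exchange the responses of comparable pairs repeatedly. This Markov chain may fail to be irreducible. Even under double truncation it can take exponential time to mix (Dyer, Jerrum and M\"uller, 2017, reporting examples of Matthews and Blumberg).

\subsection{Comparable-pair statistics}

Let $k(i,j;y,z)$ satisfy $|k|\le1$ and be skew-symmetric in each pair of arguments:
\[
k(j,i;y,z)=k(i,j;z,y)=-k(i,j;y,z).
\]
The class of Choi, Tsai and Paik has $k=g(u_i,u_j)h(x_y,x_z)$ with $g$ and $h$ skew-symmetric. For cells $e=(i,y)$ and $e'=(j,z)$ of positive weight, in different rows and columns, define
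\[
c(e,e')=\min\Big\{1,\frac{w_{iz}w_{jy}}{w_{iy}w_{jz}}\Big\},\qquad K(e,e')=k(i,j;y,z)\,c(e,e').
\]
Otherwise set $c=K=0$. For truncated data, $c$ indicates that the pair is comparable. With $e_i=(i,\sigma(i))$, $c_{ij}=c(e_i,e_j)$ and $K_{ij}=K(e_i,e_j)$, let
\[
W=\sum_{i<j}K_{ij},\qquad R_i=\sum_jK_{ij},\qquad V=\sum_iR_i^2-\sum_{i<j}K_{ij}^2,\qquad s^2=\operatorname{var}(W).
\]
Up to scaling and a lower-order term, $V$ is the variance estimate that Martin and Betensky (2005) and Choi, Tsai and Paik (2017) use in their unconditional limit theorems. It takes $O(n^2)$ operations to compute.

\subsection{Limit theorems and bounds for permanents}

For constant weights, normal limits go back to Daniels (1944) for skew-symmetric scores and to Hoeffding (1951) for linear statistics; Bolthausen (1984) gave the rate for the latter. One-sided truncation can be treated through risk sets (Tsai, 1990). Diaconis, Graham and Holmes (2001) proved limit theorems in special cases and proposed Stein's method for the rest. Recent work on weighted permutations assumes regular weights. Harchaoui, Liu and Pal (2020) use a positive kernel with a spectral gap. Duan, Lyu and Powell (2026) use weights with a limiting kernel, such as $\exp\{-f(i/n,y/n)\}$ with $f$ continuous.

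Our argument draws on work about permanents. The lower bound follows the capacity method of Gurvits (2008) and its extension by Anari and Oveis Gharan (2017). The upper bound starts from the random-order entropy argument of Radhakrishnan (1997), developed by Cuckler and Kahn (2009) and Anari and Rezaei (2019). The classical forms of these bounds agree up to $\exp\{o(n)\}$ when \emph{all} cells have small probability. We need agreement when the remaining cells are arbitrary. Related results are the asymptotic independence theorem of Kahn and Kayll (1997), for matchings that leave each vertex uncovered with probability bounded below, and the algorithms for permanents of Dong and Jain (2026) and Kudria, Luo and Majid (2026).

\section{A general theory for comparable-pair statistics}

Let $\sigma^{ij}$ be $\sigma$ with the responses of $i$ and $j$ exchanged. Since $\PP(\sigma)c_{ij}=\min\{\PP(\sigma),\PP(\sigma^{ij})\}$, every function $G$ satisfies
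\begin{equation}\label{swap}
E\{c_{ij}G(\sigma)\}=E\{c_{ij}G(\sigma^{ij})\}.
\end{equation}
By skew-symmetry, $E(K_{ij}G)=0$ whenever $G$ is unchanged by the exchange. This is the conditional form of the cancellation found by Choi, Tsai and Paik, and it gives $EW=0$. The terms of $W$ that involve $i$ or $j$ sum to $d_{ij}=R_i+R_j-K_{ij}$. Taking $G=W-d_{ij}$ gives
\begin{equation}\label{unbiased}
V=\sum_{i<j}K_{ij}d_{ij},\qquad EV=s^2 .
\end{equation}
So $V$ is exactly unbiased for the permutation variance. The difficulty is to show that $V$ is close to its mean, when exchanges need not connect the admissible permutations.

\subsection{Variance concentration and normal approximation}

\begin{theorem}\label{main}
There is an absolute constant $C$ such that the following hold for every $n\ge2$, every nonnegative matrix $w$ with $\per(w)>0$, and every kernel $k$ as in Section 2.2 with $s>0$.

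\noindent{\rm(a)} For all $t\ge0$,
\[
\PP\big(|V-s^2|>Cn^{26/9}+t\big)\le2\exp\{-t^2/(Cn^5)\}.
\]
{\rm(b)} $\sup_z|\PP(W/s\le z)-\Phi(z)|\le Cn^{26/9}/s^2$.

\smallskip
\noindent{\rm(c)} If $s^2\ge Cn^{26/9}$, then
\[
\sup_z|\PP(W/V^{1/2}\le z)-\Phi(z)|\le Cn^4/s^3 ,
\]
where $W/V^{1/2}$ is defined arbitrarily when $V\le0$.
\end{theorem}

Part (b) justifies the approximation of Efron and Petrosian, under the variance condition, for any pattern of truncation. Part (a) shows that the variance need not be simulated, and that its size can be checked from the data. For $s^2$ of order $n^3$, the bound in (c) has order $n^{-1/2}$. This rate cannot be improved. With $w\equiv1$ and balanced binary $u_i$ and $x_y$, both $W$ and $V$ are functions of one hypergeometric count, which has an atom of order $n^{-1/2}$.

\subsection{Asymptotic independence of cells with small probability}

For a distribution $\QQ\ll\PP$ on permutations, let $D(\QQ)=E_\QQ\log(d\QQ/d\PP)$. Write $\QQ(e)$ for the probability that the cell $e$ is occupied. These probabilities sum to $n$.

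\begin{theorem}\label{indep}
Let $w$ be any nonnegative matrix with $\per(w)>0$, let $\QQ,\QQ'\ll\PP$, and let $0<\eta\le1$. Then
\begin{equation}\label{one}
\sum_{e:\,\QQ(e)\le\eta}\{\QQ(e)-\QQ'(e)\}_+\le2\big[n\{D(\QQ)+D(\QQ')\}\big]^{1/2}+7n\eta^{1/8}.
\end{equation}
If $Y$ is a function of $\sigma$ with at most $M$ values, then
\begin{equation}\label{two}
E_\QQ\sum_{e:\,\QQ(e)\le\eta}|\QQ(e\mid Y)-\QQ(e)|\le4\big[n\{2D(\QQ)+\log M\}\big]^{1/2}+14n\eta^{1/8}.
\end{equation}
\end{theorem}

Take $\QQ=\PP$ and $\eta\to0$. Then revealing any $o(n)$ bits about $\sigma$ changes the probabilities of the unlikely cells by $o(n)$ in total, on average. The link with Theorem \ref{main} is that at most $n/\eta$ cells have probability above $\eta$, and by \eqref{swap} each cell takes part in at most one comparable pair on average. Comparable pairs therefore mostly avoid the cells that Theorem \ref{indep} does not control.

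\subsection{Rank tests and examples}

For the standard rank statistics, it suffices that a positive fraction of pairs be comparable on average.

\begin{corollary}\label{rank}
Let the responses be real, attach a real covariate to each $u_i$, and suppose there are no ties. Let each of $g$ and $h$ be either the sign of the difference of ranks, or that difference divided by $n$. If $\sum_{i<j}Ec_{ij}\ge\delta n^2$ with $\delta>0$, then
\[
s^2\ge2^{-16}\delta^{10}n^3-n^2/2,\qquad \sup_z|\PP(W/V^{1/2}\le z)-\Phi(z)|\le C_\delta n^{-1/2},
\]
where $C_\delta$ depends only on $\delta$.
\end{corollary}

This covers the conditional Kendall, Spearman and hybrid statistics under any sampling function $w$.

\begin{example}
Comparability matters. Let subject $i<n$ have the window $\{i,i+1\}$, and let subject $n$ have the window $\{1,\dots,n\}$. There are $n$ admissible permutations, indexed by $\sigma(n)$. The linear statistic $\sum_{i<n}I\{\sigma(i)=i+1\}$ is uniform on $\{0,\dots,n-1\}$, so it is neither concentrated nor asymptotically normal. Taking $Y=I\{\sigma(n)\le n/2\}$ shows that the sum in \eqref{two} has order $n$ if it is extended to all cells.
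\end{example}

\begin{example}
Some lower bound on $s^2$ is necessary. Let $w\equiv1$ and $k(i,j;y,z)=\{I(i=1)-I(j=1)\}\sign(y-z)$. Then $W=2\sigma(1)-n-1$ is uniformly distributed, and $s^2$ has order $n^2$.
\end{example}

\begin{example}
For left-truncated right-censored data, let the response be the follow-up time together with the failure indicator. Then $H_0$ holds if truncation, failure and censoring times are jointly quasi-independent, as under Assumption 3B of Choi, Tsai and Paik. The requirement that the earlier time of a pair be a failure is symmetric in the two responses, so it can be absorbed into $h$. Theorem \ref{main} thus applies to the numerator of their censored-data statistic, scaled so that $|gh|\le1$.
\end{example}

\section{Asymptotic relative efficiencies}

We now return to random samples. Fix a distribution $P_0$ satisfying $H_0$, write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P_0)$, and put
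\[
\HH=\{\psi\in L^2(P_0):E(\psi\mid U)=E(\psi\mid X)=0\}.
\]
Let $P_t$ be differentiable in quadratic mean at $t=0$ with score $b$, and consider the alternatives $t=n^{-1/2}$. Let $\psi$ be the projection of $b$ on $\HH$, and let $z_\alpha=\Phi^{-1}(1-\alpha)$. A standard argument, recalled in the Appendix, bounds the limiting power of all level-$\alpha$ tests of $H_0$ by
\begin{equation}\label{env}
1-\Phi(z_\alpha-\|\psi\|).
\end{equation}

A \emph{cycle of length $2m$} is a sequence $(u_1,x_1,\dots,u_m,x_m)$ with $w(u_i,x_i)>0$ and $w(u_{i+1},x_i)>0$ for all $i$, where indices are taken modulo $m$. A \emph{chord} is a pair $(u_j,x_i)$ with $j\notin\{i,i+1\}$ and $w(u_j,x_i)>0$. Call $w$ \emph{chordal} if every cycle of length at least six has a chord. For finite graphs this condition also governs irreducibility of the exchange chain (Dyer, Jerrum and M\"uller, 2017).

\begin{theorem}\label{eff}
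{\rm(a)} Suppose that $w$ is chordal. For every $P_0$ satisfying $H_0$, every score with $\psi\ne0$ and every $\epsilon>0$, there is a finite sum $k=\sum_rg_rh_r$, with $g_r$ and $h_r$ bounded and skew-symmetric, such that the exact conditional test rejecting for large $W$ has limiting power within $\epsilon$ of \eqref{env}.

{\rm(b)} Suppose that $w$ is not chordal. Then there are a finitely supported $P_0$ satisfying $H_0$ and a path $P_t$ with $\psi\neq0$ along which $W=0$ almost surely, for every kernel $k(u,u';x,x')$ that is skew-symmetric in each pair.
\end{theorem}

The kernel in (a) depends on $P_0$ and on the alternative. No positivity or smoothness of $P_0$ is assumed.

\begin{example}
Any region $\{a_1(u)<b_1(x),\ a_2(u)<b_2(x)\}$ is chordal. In a cycle, choose $i$ to maximize $a_1(u_i)$. Then $x_{i-1}$ and $x_i$ satisfy the first inequality with every $u_j$. If $b_2(x_i)\le b_2(x_{i-1})$, then $(u_{i+1},x_{i-1})$ is a chord; otherwise $(u_{i-1},x_i)$ is one. This covers left, double and bivariate left truncation. Trivariate left truncation is not chordal. To see this, let $u_i$ have coordinate $i$ equal to 2 and the others 0, and let $x_j$ have coordinate $j$ equal to 1 and the others 3. Then $u_i<x_j$ coordinatewise exactly when $i\ne j$, so these six points form a chordless cycle.
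\end{example}

\section{Concluding remarks}

Skew-symmetry over comparable pairs was introduced to centre a statistic. For bounded kernels with large enough variance, it also gives conditional normality and a consistent closed-form variance under every pattern of truncation. For chordal regions the resulting class loses no local power.

Several questions remain. The smallest exponent that can replace $26/9$ as the variance threshold for normality lies between $2$ and $26/9$, and we have not determined it. Our constants are too large for numerical use. Censoring that depends on the truncation time invalidates \eqref{law} and is not covered. Finally, we have not constructed a data-driven choice of the kernel in Theorem \ref{eff}(a).

\section*{Appendix}
\subsection*{A. Proofs of the main results}

The letter $C$ denotes absolute constants that may change between lines. Theorem \ref{indep} is proved in Part B, which does not use Part A.

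\begin{proof}[\bf Proof of Theorem \ref{main}]
We have $V=\sum K_{ij}K_{il}+\sum_{i<j}K_{ij}^2$, where the first sum is over distinct $i,j,l$. Hence $-n^2/2\le V\le n^3$ and $s^2\le n^3$. Let $V_{ij}$ be $V$ with all terms involving $i$ or $j$ deleted. It is unchanged by the exchange $\sigma\mapsto\sigma^{ij}$, and $|V-V_{ij}|\le6n^2$.

\emph{Part (a).} Let $|\lambda|\le1/(12n^2)$, and let $\QQ$ have density $\rho\propto\exp(\lambda V)$ with respect to $\PP$. One exchange changes $\rho$ by a factor of at most $\ee$. Write $p_e=\PP(e)$, $q_e=\QQ(e)$ and $D=D(\QQ)$. Put $\eta=n^{-8/9}$ and $\LL=\{e:p_e\le\eta,\ q_e\le\eta\}$. At most $2n/\eta$ cells lie outside $\LL$. As $i$ and $j$ vary, $(i,\sigma(j))$ visits each cell once, so \eqref{swap} gives
\[
\sum_{i,j}E_\QQ\{c_{ij}I(e_i\notin\LL)\}=\sum_{i,j}E\big[c_{ij}\,\rho(\sigma^{ij})\,I\{(i,\sigma(j))\notin\LL\}\big]\le6n/\eta .
\]
Let $I_e$ indicate that $e$ is occupied, and put $v=K(e,e')K(e,e'')$. Then $\sum_iR_i^2=\sum_{e,e',e''}vI_eI_{e'}I_{e''}$. By the last display, restricting this sum to $\LL^3$ changes its $\QQ$-expectation by at most $18n^2/\eta$. With all sums over $\LL^3$,
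\begin{multline*}
\sum v\{E_\QQ(I_eI_{e'}I_{e''})-q_eq_{e'}q_{e''}\}\\
=\sum vE_\QQ\{I_eI_{e'}(I_{e''}-q_{e''})\}+\sum vq_{e''}E_\QQ\{I_e(I_{e'}-q_{e'})\}.
\end{multline*}
In the first sum on the right, fix the rows $i,j$ of $e,e'$ and condition on $Y=(\sigma(i),\sigma(j))$. In the second, fix $e''$ and the row $i$ of $e$, and condition on $Y=\sigma(i)$. Since $|v|\le1$ and $\sum q_e\le n$, inequality \eqref{two} bounds the absolute value of each sum by
\[
n^2\big[4\{2n(D+\log n)\}^{1/2}+14n\eta^{1/8}\big].
\]
The same estimates hold for $\PP$, with the same $\LL$. Applying \eqref{one} in both directions also gives
\[
\Big|\sum v(q_eq_{e'}q_{e''}-p_ep_{e'}p_{e''})\Big|\le3n^2\sum_{e\in\LL}|q_e-p_e|\le3n^2\{4(nD)^{1/2}+14n\eta^{1/8}\}.
\]
Combining these bounds with $\sum_{i<j}K_{ij}^2\le n^2/2$ and \eqref{unbiased}, we obtain
\[
|E_\QQ V-s^2|\le C_0(n^{26/9}+n^{5/2}D^{1/2})
\]
for an absolute $C_0\ge4$.

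Put $\Lambda=\log E\exp\{\lambda(V-s^2)\}\ge0$. Then $D+\Lambda=\lambda(E_\QQ V-s^2)$, and $C_0|\lambda|n^{5/2}D^{1/2}\le D+C_0^2\lambda^2n^5$. Hence
\[
\Lambda\le C_0|\lambda|n^{26/9}+C_0^2\lambda^2n^5 .
\]
For $t\le2n^3$ the values $\lambda=\pm t/(2C_0^2n^5)$ are allowed, and Markov's inequality gives (a). For $t>2n^3$ the event in (a) is empty.

\emph{Parts (b) and (c).} Put $\beta=n^4/s^3\ge n/s$ and $\theta=24\beta$. Note that $\beta^{2/3}\le n^{26/9}/s^2$. We may assume $\theta\le1$, since both claims are otherwise trivial. Let $N=s$ for (b) and $N=\max(V,s^2/2)^{1/2}$ for (c). Define $N_{ij}$ in the same way from $V_{ij}$, and set
\[
Z=W/N,\qquad \gamma=E|V/N^2-1|,\qquad \epsilon=3n/s .
\]
Then $E|Z|\le\sqrt2$, $|d_{ij}|/N\le\epsilon\le\theta/8$ and $|N^{-1}-N_{ij}^{-1}|\le9n^2/s^3$.

Let $f$ be continuously differentiable with $|f|,|f'|\le2$. By \eqref{swap},
\[
E\big[K_{ij}N_{ij}^{-1}f\{(W-d_{ij})/N_{ij}\}\big]=0 .
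\]
Replacing $N_{ij}$ by $N$ changes the left side by at most $Cn^2/s^3$. Summing over pairs,
\[
\Big|E\{Zf(Z)\}-\sum_{i<j}E\big[K_{ij}N^{-1}\{f(Z)-f(Z-d_{ij}/N)\}\big]\Big|\le C\beta .
\]
By \eqref{unbiased} and $\sum_{i<j}|K_{ij}d_{ij}|\le n^3$, it follows that
\begin{equation}\label{stein}
|E\{f'(Z)-Zf(Z)\}|\le C\beta+2\gamma+\frac{2n^3}{s^2}\,E\sup_{|u|\le\epsilon}|f'(Z+u)-f'(Z)| .
\end{equation}
We will use $2n^3\epsilon/s^2=\theta/4$.

First take $f(x)=\int_z^x\exp(-|t-z|/\theta)\,dt$. Then $|f|\le\theta$, and the supremum in \eqref{stein} is at most $2(\epsilon/\theta)f'(Z)$. The last term is thus at most $Ef'(Z)/2$. This gives $Ef'(Z)\le C(\beta+\gamma)$, and so
\begin{equation}\label{anti}
\PP(|Z-z|\le2\theta)\le C(\beta+\gamma)\quad\text{for all }z .
\end{equation}
Next let $\chi$ equal 1 on $(-\infty,z]$ and 0 on $[z+\theta,\infty)$, and be linear in between. The bounded solution of $f'(x)-xf(x)=\chi(x)-\int\chi\,d\Phi$ satisfies $|f|,|f'|\le2$ (Chen, Goldstein and Shao, 2011, Lemma 2.4). By this equation, the supremum in \eqref{stein} is at most
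\[
2\epsilon(1+|Z|)+(\epsilon/\theta)I(|Z-z|\le2\theta).
\]
Hence \eqref{anti} gives $|E\chi(Z)-\int\chi\,d\Phi|\le C(\beta+\gamma)$. Since $z$ is arbitrary and $\theta=24\beta$,
\[
\sup_z|\PP(Z\le z)-\Phi(z)|\le C(\beta+\gamma).
\]

For (b), part (a) gives $\gamma\le Cn^{26/9}/s^2$, and $\beta\le\beta^{2/3}$. For (c), outside the event $A=\{V<s^2/2\}$ we have $N^2=V$. On $A$ we have $|V/N^2-1|\le2$, so $\gamma\le2\PP(A)$. If $s^2$ exceeds a large multiple of $n^{26/9}$, part (a) with $t=s^2/4$ gives $\PP(A)\le Cn^5/s^4\le C\beta$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{rank}]
Let $a_i$ and $b_y$ be the covariate and response ranks divided by $n$. Put $A_i=(a_i-\frac12)(b_{\sigma(i)}-\frac12)$ and $\Delta_{ij}=(a_i-a_j)(b_{\sigma(i)}-b_{\sigma(j)})$. An exchange lowers $A_i+A_j$ by $\Delta_{ij}$. By \eqref{swap},
\[
E\sum_iR_iA_i=\frac12\sum_{i<j}E(K_{ij}\Delta_{ij})\ge\frac12\sum_{i<j}E(c_{ij}\Delta_{ij}^2).
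\]
At most $\delta n^2/2$ pairs have a factor of $\Delta_{ij}$ smaller than $\delta/4$ in absolute value. The right side is therefore at least $(\delta n^2/4)(\delta/4)^4=2^{-10}\delta^5n^2$. Since $\sum A_i^2\le n/16$, the Cauchy--Schwarz inequality gives $E\sum R_i^2\ge2^{-16}\delta^{10}n^3$. Now apply \eqref{unbiased} and Theorem \ref{main}(c), enlarging $C_\delta$ to cover small $n$.
\end{proof}

Theorem \ref{eff} needs a measurable form of the familiar fact that a nonzero circulation contains a cycle; see Kalpazidou (1995) for related decompositions.

\begin{lemma}\label{cycle}
Let $\xi\in L^1(\mu\otimes\nu)$ be nonzero, with $\int\xi\,d\mu=0$ and $\int\xi\,d\nu=0$ almost everywhere. For some $m\ge2$, the set where $\xi(u_i,x_i)>0>\xi(u_{i+1},x_i)$ for all $i$ modulo $m$ has positive $(\mu\otimes\nu)^m$-measure.
\end{lemma}

\begin{proof}
Normalize so that $\iint\xi_+=1$. The function
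\[
J(u,v)=\int\frac{\xi_+(u,x)\,\xi_-(v,x)}{\int\xi_+(u',x)\,\mu(du')}\,\nu(dx),
\]
with $0/0=0$, is the $\mu\otimes\mu$-density of a distribution whose two marginals are equal, say to $\pi$. Let $\kappa$ be its density with respect to $\pi\otimes\pi$. Let $\kappa_r$ be the $r$-step transition density, and put $A_u=\{v:\sum_{r\ge1}\kappa_r(u,v)>0\}$.

Since $\kappa_{r+1}(u,v')=\int\kappa(u,v)\kappa_r(v,v')\pi(dv)$, Fubini's theorem gives $\pi(A_v\setminus A_u)=0$ for $J$-almost all $(u,v)$. The variables $\pi(A_u)$ and $\pi(A_v)$ have the same mean, so $\pi(A_u\setminus A_v)=0$ almost surely as well. Choose $u$ such that $B=\{v:\kappa(u,v)>0\}$ has positive measure and this holds for almost all $v\in B$. As $B\subset A_u$, almost all $(v,v')\in B^2$ satisfy $v'\in A_v$, and by symmetry $v\in A_{v'}$. Thus $\iint\kappa_r(v,v')\kappa_{r'}(v',v)\,d\pi\,d\pi>0$ for some $r,r'$. Expanding this integral proves the claim with $m=r+r'$.
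\end{proof}

\begin{proof}[\bf Proof of \eqref{env} and Theorem \ref{eff}]
We use local asymptotic normality, Le Cam's third lemma and the projection of $U$-statistics (van der Vaart, 1998, Chapters 6, 7 and 12). If $a=a_1(u)+a_2(x)$ is bounded with mean zero, the distribution proportional to $\exp(n^{-1/2}a)P_0$ satisfies $H_0$. The Neyman--Pearson lemma then bounds the limiting power by $1-\Phi(z_\alpha-\|b-a\|)$. The infimum of $\|b-a\|$ is $\|\psi\|$, which gives \eqref{env}.

Let $O=(U,X)$ and $O'=(U',X')$ be independent with distribution $P_0$. For a bounded kernel $k$, put $\phi_k(O)=E\{K(O,O')\mid O\}$. The measure $\Gamma=c\cdot(P_0\otimes P_0)$ has density
\[
\min\{w(u,x)w(u',x'),\ w(u,x')w(u',x)\}
\]
with respect to $(\mu\otimes\nu)^2$. It is invariant under exchanging $u,u'$ and under exchanging $x,x'$. So for $a\in L^2(P_0)$,
\begin{equation}\label{adj}
\langle\phi_k,a\rangle=\frac14\int k\,\Delta a\,d\Gamma,\qquad \Delta a=a(u,x)+a(u',x')-a(u,x')-a(u',x).
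\end{equation}
In particular $\phi_k\in\HH$. Suppose $\phi_k\ne0$. Under $P_0$ we have $n^{-3/2}W=n^{-1/2}\sum\phi_k(O_i)+o_p(1)$, and $V/n^3\to\|\phi_k\|^2$ in mean. By \eqref{unbiased}, $s^2/n^3$ has the same limit. By Theorem \ref{main}(b), the conditional critical value of $n^{-3/2}W$ tends in probability to $z_\alpha\|\phi_k\|$. The limiting power is therefore
\[
1-\Phi\big(z_\alpha-\langle\phi_k,\psi\rangle/\|\phi_k\|\big).
\]

For (a), it remains to show that the functions $\phi_{gh}$ span a dense subspace of $\HH$. Let $a\in\HH$ be orthogonal to all of them. By \eqref{adj}, $\int gh\,\Delta a\,d\Gamma=0$ for bounded skew-symmetric $g,h$. The same then holds for all bounded $g,h$, because their symmetric parts contribute zero. Hence $\Delta a=0$ $\Gamma$-almost everywhere. In other words, the alternating sum
\[
\sum_{i=1}^m\{a(u_i,x_i)-a(u_{i+1},x_i)\}
\]
vanishes on almost every cycle with $m=2$. A chord splits a longer cycle into two shorter ones, whose alternating sums add up to the original sum. By induction and Fubini's theorem, the sum vanishes on $(\mu\otimes\nu)^m$-almost every cycle, for every $m$. If $a\ne0$, this contradicts Lemma \ref{cycle} applied to $\xi=aw$.

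For (b), take a chordless cycle with $m\ge3$. Its $u_i$ are distinct, as are its $x_i$, since a repetition would give a chord. Let $P_0$ be proportional to $w$ on its $2m$ cells. Put $b=1/P_0(\{o\})$ at $o=(u_i,x_i)$ and $b=-1/P_0(\{o\})$ at $o=(u_{i+1},x_i)$, and let $P_t=(1+tb)P_0$. Then $\psi=b\ne0$. Two comparable observations must share their value of $u$ or their value of $x$, and then $k=0$.
\end{proof}

\subsection*{B. Proof of Theorem \ref{indep}}

A polynomial is \emph{stable} if it has no zero with all arguments in the open upper half-plane. We use three standard facts; see Wagner (2011) for the first two and G{\aa}rding (1959) for the third.
\begin{itemize}
\item[(S1)] Identifying variables, differentiating, and fixing a variable at a real value each turn a stable polynomial into a stable or zero polynomial.
\item[(S2)] If $f$ is stable, then $\operatorname{Im}(\partial_jf/f)\le0$ when all arguments are in the upper half-plane.
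\item[(S3)] A homogeneous stable polynomial with nonnegative coefficients is log-concave on the nonnegative orthant.
\end{itemize}

Fix a set $\LL$ of cells of positive weight. Let $\tau$ range over sets of cells outside $\LL$ that lie in distinct rows and columns. Let $w(\tau)$ be the product of their weights, and let $S(\tau)$ and $T(\tau)$ be the rows and columns that $\tau$ leaves free. Define
\[
F(z,t)=\sum_\tau w(\tau)\prod_{i\in S(\tau)}\ell_i(z)\prod_{y\notin T(\tau)}t_y,\qquad \ell_i(z)=\sum_{y:(i,y)\in\LL}w_{iy}z_{iy}.
\]
This polynomial is nonzero and homogeneous of degree $n$, and
\[
F=\prod_y\Big(1+t_y\frac{\partial}{\partial\zeta_y}\Big)\prod_i\Big\{\ell_i(z)+\sum_{y:(i,y)\notin\LL}w_{iy}\zeta_y\Big\}\Big|_{\zeta=0}.
\]
The product of linear forms is stable. By (S2), $f+t\,\partial f=tf(1/t+\partial f/f)$ is stable whenever $f$ is. Hence $F$ is stable.

For a doubly stochastic matrix $q$, let $r_i$ and $m_y$ be its row and column sums over $\LL$. With $0\log0=0$, define
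\begin{align*}
\Theta(q)&=\inf_{z,t>0}\Big\{\log F(z,t)-\sum_{e\in\LL}q_e\log z_e-\sum_y(1-m_y)\log t_y\Big\},\\
\Psi(q)&=\Theta(q)+\sum_y(m_y\log m_y-m_y).
\end{align*}
The next three lemmas give a lower bound for the permanent, a matching upper bound for entropy, and concavity of $\Psi$.

\begin{lemma}\label{lower}
$\Psi(q)\le\log\per(w)$ for every doubly stochastic $q$.
\end{lemma}

\begin{proof}
Let $f(z,t)$ be a stable or zero polynomial in two variables, with nonnegative coefficients and affine in $t$. We claim that for $0\le m\le1$,
\begin{equation}\label{cap}
f_z(0,0)+f_t(0,0)\ge(m/\ee)^m\inf_{z,t>0}\frac{f(z,t)}{z^mt^{1-m}}.
\end{equation}
For $f\neq0$ we may assume $a=f(0,0)>0$, by considering $f(z+\epsilon,t+\epsilon)\ge f(z,t)$ and letting $\epsilon\to0$. Take any $b>f_t(0,0)$ and $c>f_z(0,0)$. Apply (S2) at a point of the nonnegative quadrant plus a small imaginary multiple of a positive vector. This shows that $f_z/f$ is nonincreasing in both variables on the quadrant. Therefore $f(z,t)\le(a+bt)\ee^{cz/a}$. Choose $z=am/c$ and $t=a(1-m)/(bm)$, read as limits if $m$ is 0 or 1. The infimum in \eqref{cap} is then at most
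\[
(\ee/m)^m(c/m)^m\{b/(1-m)\}^{1-m}\le(\ee/m)^m(b+c),
\]
by the weighted arithmetic--geometric mean inequality. This proves \eqref{cap}.

Now set $z_{iy}=z_y$ in $F$. The result is at least $\ee^{\Theta(q)}\prod_yz_y^{m_y}t_y^{1-m_y}$ on the positive orthant. For each $y$ in turn, apply $\partial/\partial z_y+\partial/\partial t_y$ and set $z_y=t_y=0$. By (S1), inequality \eqref{cap} applies at each step, for any positive values of the remaining variables. The final constant is $\per(w)$, because the surviving terms are those that use each column exactly once. Hence $\per(w)\ge\ee^{\Theta(q)}\prod_y(m_y/\ee)^{m_y}$.
\end{proof}

\begin{lemma}\label{upper}
If $\QQ\ll\PP$ has cell probabilities $q$, with $q_e\le\eta$ on $\LL$, then
\[
\log\per(w)-D(\QQ)\le\Psi(q)+6n\eta^{1/4}.
\]
\end{lemma}

\begin{proof}
In this proof $\sigma$ has distribution $\QQ$ and $H$ denotes entropy. The left side equals $H(\sigma)+E\log w(\sigma)$. Let $\tau$ be the set of occupied cells outside $\LL$, with free rows $S$ and free columns $T$. Then $\QQ(i\in S)=r_i$ and $\QQ(y\in T)=m_y$. Put $\epsilon=\eta^{1/4}$ and
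\[
b_{iy}=\frac{q_{iy}\,I\{(i,y)\in\LL\}}{m_y+\epsilon}\le\epsilon^3,\qquad B_i=\sum_{y\in T}b_{iy}.
\]
Note that $EB_i\le r_i$.

\emph{Step 1: the cells in $\LL$.} Give the rows independent uniform labels $\xi_i\in[0,1]$. Given $\tau$, visit the rows of $S$ in decreasing order of label, and assign row $i$ to an unused $y\in T$ with probability proportional to $b_{iy}$. This defines a subprobability on bijections from $S$ to $T$. The actual bijection receives mass $\prod_{i\in S}b_{i\sigma(i)}/A_i$, where
\[
A_i=\sum_{j\in S:\,\xi_j\le\xi_i}b_{i\sigma(j)} .
\]
Nonnegativity of relative entropy gives $H(\sigma\mid\tau)\le E\sum_{i\in S}\log(A_i/b_{i\sigma(i)})$. We have
\[
E(A_i\mid\sigma,\xi_i)\le\epsilon^3+\xi_iB_i\le(B_i+\epsilon)(\xi_i+\epsilon^2).
\]
Also $\int_0^1\log(\xi+\epsilon^2)\,d\xi\le-1+2\epsilon$, because $\log(1+x)\le x^{1/2}$. Use Jensen's inequality, $E|S|=\sum m_y$, and $m\log(m+\epsilon)\le m\log m+\epsilon$ to obtain
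\begin{equation}\label{s1}
H(\sigma\mid\tau)\le E\sum_{i\in S}\log(B_i+\epsilon)-\sum_\LL q_e\log q_e+\sum_y(m_y\log m_y-m_y)+3n\epsilon .
\end{equation}

\emph{Step 2: a short summary of $\tau$.} We approximate all the $B_i$ using little information, in the spirit of Chatterjee and Dembo (2016). Let $J$ contain each column with probability $\epsilon$, independently of everything else. Put
\[
\Xi=(J,J\cap T),\qquad \widehat B_i=\epsilon^{-1}\sum_{y\in J\cap T}b_{iy},\qquad \lambda_i=\frac{\widehat B_i+\epsilon}{r_i+\epsilon}.
\]
Then $\lambda_i$ is a function of $\Xi$ with $E\lambda_i\le1$, and
\begin{equation}\label{s2}
H(\tau)\le H(\tau\mid\Xi)+H(J\cap T\mid J)\le H(\tau\mid\Xi)+n\epsilon .
\end{equation}
Given $\sigma$, the variable $\hat x=\widehat B_i+\epsilon\ge\epsilon$ has mean $x=B_i+\epsilon$ and variance at most $\epsilon^2B_i$. Since
\[
\log\frac x{\hat x}\le\frac{x-\hat x}{\hat x}=\frac{x-\hat x}{x}+\frac{(x-\hat x)^2}{x\hat x},
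\]
we get $E\{\log(x/\hat x)\mid\sigma\}\le\epsilon$. Consequently
\begin{equation}\label{s3}
E\sum_{i\in S}\log(B_i+\epsilon)\le E\sum_{i\in S}\log\lambda_i+\sum_ir_i\log r_i+2n\epsilon .
\end{equation}

\emph{Step 3: the cells outside $\LL$.} Fix $z,t>0$, and write $\lambda z=(\lambda_iz_{iy})$. Nonnegativity of relative entropy, conditionally on $\Xi$, gives
\[
H(\tau\mid\Xi)+E\Big[\log w(\tau)+\sum_{i\in S}\log\{\lambda_i\ell_i(z)\}+\sum_{y\notin T}\log t_y\Big]\le E\log F(\lambda z,t).
\]
By (S3), Jensen's inequality and $E\lambda_i\le1$, the right side is at most $\log F(z,t)$. Concavity of the logarithm gives
\[
r_i\log\ell_i(z)\ge\sum_{y:(i,y)\in\LL}q_{iy}\log(w_{iy}z_{iy}r_i/q_{iy}).
\]
Substituting this and taking the infimum over $z,t$ yields
\begin{equation}\label{s4}
H(\tau\mid\Xi)+E\log w(\sigma)+E\sum_{i\in S}\log\lambda_i+\sum_ir_i\log r_i-\sum_\LL q_e\log q_e\le\Theta(q).
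\end{equation}
Add \eqref{s1}--\eqref{s4} and use $H(\sigma)=H(\tau)+H(\sigma\mid\tau)$.
\end{proof}

\begin{lemma}\label{concave}
The function $\Psi(q)+\sum_y(1-m_y)\log(1-m_y)$ is concave in $q$.
\end{lemma}

\begin{proof}
In the definition of $\Theta$, replace $z_e$ by $q_ez_e$ and $t_y$ by $(1-m_y)t_y$. This is valid even when a multiplier is zero, because $F$ is nondecreasing in each variable. The function becomes
\begin{multline*}
\inf_{z,t>0}\Big[\log F\{qz,(1-m)t\}-\sum_\LL q_e\log z_e-\sum_y(1-m_y)\log t_y\Big]\\
-\sum_\LL q_{iy}\log\frac{q_{iy}}{m_y}-\sum_ym_y .
\end{multline*}
The first term is an infimum of concave functions by (S3). The second is concave by the log-sum inequality, and the third is linear.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{indep}]
Let $q,q'$ be the cell probabilities of $\QQ,\QQ'$, and choose $\LL=\{e:q'_e<q_e\le\eta\}$. The left side of \eqref{one} is $\Delta=\sum_y(m_y-m'_y)$. The function $-(1-m)\log(1-m)$ has second derivative at most $-1$, and $\sum_y(m_y-m'_y)^2\ge\Delta^2/n$. Lemmas \ref{lower}, \ref{concave} and \ref{upper}, in that order, give
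\begin{align*}
\log\per(w)&\ge\Psi\Big(\frac{q+q'}2\Big)\ge\frac{\Psi(q)+\Psi(q')}2+\frac{\Delta^2}{8n}\\
&\ge\log\per(w)-\frac{D(\QQ)+D(\QQ')}2-6n\eta^{1/4}+\frac{\Delta^2}{8n}.
\end{align*}
So $\Delta^2\le4n\{D(\QQ)+D(\QQ')\}+48n^2\eta^{1/4}$, which implies \eqref{one}.

For \eqref{two}, note that
\[
E_\QQ|\QQ(e\mid Y)-q_e|=2E_\QQ\{q_e-\QQ(e\mid Y)\}_+,\qquad E_\QQ D\{\QQ(\cdot\mid Y)\}=D(\QQ)+H(Y).
\]
Apply \eqref{one} with $\QQ'=\QQ(\cdot\mid Y)$, and use Jensen's inequality and $H(Y)\le\log M$.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Anari, N. and Oveis Gharan, S. (2017). A generalization of permanent inequalities and applications in counting and optimization. \emph{Proc. 49th ACM Symposium on Theory of Computing}.

Anari, N. and Rezaei, A. (2019). A tight analysis of Bethe approximation for permanent. \emph{Proc. 60th IEEE Symposium on Foundations of Computer Science}.

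Bolthausen, E. (1984). An estimate of the remainder in a combinatorial central limit theorem. \emph{Z. Wahrsch. Verw. Gebiete} 66, 379--386.

Chatterjee, S. and Dembo, A. (2016). Nonlinear large deviations. \emph{Adv. Math.} 299, 396--450.

Chen, C.-H., Tsai, W.-Y. and Chao, W.-H. (1996). The product-moment correlation coefficient and linear regression for truncated data. \emph{J. Amer. Statist. Assoc.} 91, 1181--1186.

Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). \emph{Normal Approximation by Stein's Method}. Springer.

Choi, Y.-G., Tsai, W.-Y. and Paik, M. C. (2017). A general class of quasi-independence tests for left-truncated right-censored data. arXiv:1709.03555.

Cuckler, B. and Kahn, J. (2009). Entropy bounds for perfect matchings and Hamiltonian cycles. \emph{Combinatorica} 29, 327--335.

Daniels, H. E. (1944). The relation between measures of correlation in the universe of sample permutations. \emph{Biometrika} 33, 129--135.

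Diaconis, P., Graham, R. and Holmes, S. P. (2001). Statistical problems involving permutations with restricted positions. \emph{IMS Lecture Notes Monogr. Ser.} 36, 195--222.

Dong, D. and Jain, V. (2026). A deterministic $(1+\varepsilon)^n$ approximation for the permanent of a nonnegative matrix. arXiv:2609.11049.

Duan, D., Lyu, H. and Powell, W. (2026). Poisson contingency tables, Gibbs permutations, and entropic optimal transport. arXiv:2610.14616.

Dyer, M., Jerrum, M. and M\"uller, H. (2017). On the switch Markov chain for perfect matchings. \emph{J. ACM} 64. arXiv:1501.07725.

Efron, B. and Petrosian, V. (1999). Nonparametric methods for doubly truncated data. \emph{J. Amer. Statist. Assoc.} 94, 824--834.

G{\aa}rding, L. (1959). An inequality for hyperbolic polynomials. \emph{J. Math. Mech.} 8, 957--965.

Gurvits, L. (2008). Van der Waerden/Schrijver--Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all. \emph{Electron. J. Combin.} 15, R66.

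Harchaoui, Z., Liu, L. and Pal, S. (2020). Asymptotics of discrete Schr\"odinger bridges via chaos decomposition. arXiv:2011.08963.

Hoeffding, W. (1951). A combinatorial central limit theorem. \emph{Ann. Math. Statist.} 22, 558--566.

Kahn, J. and Kayll, P. M. (1997). On the stochastic independence properties of hard-core distributions. \emph{Combinatorica} 17, 369--391.

Kalpazidou, S. L. (1995). \emph{Cycle Representations of Markov Processes}. Springer.

Kudria, S., Luo, J. and Majid, M. (2026). Subexponential approximation of the permanent in deterministic polynomial time. arXiv:2609.10516.

Martin, E. C. and Betensky, R. A. (2005). Testing quasi-independence of failure and truncation times via conditional Kendall's tau. \emph{J. Amer. Statist. Assoc.} 100, 484--492.

Radhakrishnan, J. (1997). An entropy proof of Bregman's theorem. \emph{J. Combin. Theory Ser. A} 77, 161--164.

Tenzer, Y., Mandel, M. and Zuk, O. (2022). Testing independence under biased sampling. \emph{J. Amer. Statist. Assoc.} 117. arXiv:1912.05769.

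Tsai, W.-Y. (1990). Testing the assumption of independence of truncation time and failure time. \emph{Biometrika} 77, 169--177.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Wagner, D. G. (2011). Multivariate stable polynomials: theory and applications. \emph{Bull. Amer. Math. Soc.} 48, 53--84.

\endgroup
\end{document}
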